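# Depth Takes Your Bits, Then Gives Them Back: Unbiased Quantization under Weibull-Type Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform stochastic quantization compresses the activations and gradients of deep networks by fitting a grid to a prior. A proposed prior is the Weibull distribution with shape $2/L$, whose tail grows heavier with the depth $L$. Numerical evidence has suggested that the quantization variance then grows exponentially in $L$, so that deeper networks need ever more bits.

In this work, we determine how many levels a coordinate-wise grid needs to reach a fixed relative variance on a bucket of $D$ independent values from this prior. As $D\to\infty$ with $L/\ln D$ fixed, the answer is not monotone in depth. It has order $\sqrt L$ up to $L=\ln D$, has order $\ln\ln D$ between $\ln D$ and $2\ln D$, and is bounded beyond. We find the leading constants and the behavior at both thresholds. The law extends to log-normal and product priors, and holds for a ReLU network with dropout in an iterated wide-and-deep limit.

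## 1. Introduction

Training a deep neural network requires storing activations and exchanging gradients. Stochastic quantization makes both cheaper. A magnitude $x$ between consecutive grid points $a<b$ is rounded up with probability $(x-a)/(b-a)$ and down otherwise. The result is unbiased and has variance $(x-a)(b-x)$.

The TINYSCRIPT framework of Fu et al. (2020) slices a tensor into buckets, models each bucket by a Weibull distribution, and minimizes this variance over the grid. Its analysis ties the Weibull shape to the depth through $k=2/(L-1)$. We shift $L$ by one and write $k=2/L$.

From numerical plots, Remark 2 of that work infers that the variance grows exponentially with $L$ and decays polynomially with the number of levels. Taken as a law, this would charge a number of bits **linear in the depth**.

The prior has a depth parameter and the bucket has a finite size, and these two interact. We therefore ask: *how many levels does the best grid need, as a function of both the depth and the bucket size?*

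Table 1 gives the answer. Here $\nu$ is the explicit function of Section 3.3, and $\log^*$ is the iterated logarithm.

*Table 1. Number of intervals needed for relative variance $\varepsilon$ on $D$ independent Weibull magnitudes of shape $2/L$. Here $L=\beta\ln D$, with $\beta,\varepsilon$ fixed and $D\to\infty$. Error terms hold in probability.*

| Depth | Number of intervals |
|---|---|
| $\beta<1$ | $(\tfrac12\nu(\varepsilon)+o(1))\sqrt L$ |
| $\beta=1$ | $(\tfrac14\nu(\varepsilon)+o(1))\sqrt L$ |
| $1<\beta<2$ | $\ln\ln D\,/\ln\frac{\beta}{2-\beta}+O(1)$ |
| $\beta=2$ | $\log^* D+O(1)$ |
| $\beta>2$ | $O(1)$ |

Our contributions are as follows.

* We prove this law for every family of priors satisfying a moment condition and a local limit condition. The lower bounds allow the grid to be chosen after seeing the bucket.
* In the setting of Table 1, we show that uniform grids do need $\Theta(L)$ bits when $\beta<2$. For optimal grids, $\frac12\log_2\ln D+O(1)$ bits suffice with any prescribed probability, at every depth.
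* We verify the conditions for the exact marginal laws of activations and gradients in a Gaussian ReLU network. We also show that a dropout network produces the bucket model in an iterated limit.

As in Fu et al. (2020), we count fixed-length bits for coordinate-wise rounding. Entropy coding, random rotations and shared randomness are outside our scope. All proofs are in the appendix.

## 2. Related Works

**Depth-dependent Priors** Vladimirova et al. (2019) show that units of Gaussian networks become heavier-tailed with depth. Hanin & Nica (2020) obtain log-normal limits, and we use their reduction of ReLU gates to independent masks. Chmiel et al. (2021) fit log-normal laws to gradients and choose floating-point formats from the spread of the logarithm. That spread also governs our first phase. Their analysis concerns deterministic rounding, whereas our middle phase is caused by unbiasedness.

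**Gradient Quantization** For arbitrary vectors, a fixed relative variance is achieved by $O(\sqrt D)$ uniform levels (Alistarh et al., 2017) or $O(\log D)$ geometric levels (Ramezani-Kebrya et al., 2021; Horváth et al., 2022). The latter is the best earlier bound we know for Table 1, and every row improves on it. Zhang et al. (2017) and Ben-Basat et al. (2024) compute the optimal grid for a given vector, so our lower bounds apply to their output. The tower-like spacing we use at $\beta=2$ appears, for sub-Gaussian coordinates, in Mayekar & Tyagi (2020).

**High-resolution Theory** Designing a grid through a point density goes back to Panter & Dite (1951). For stochastic rounding of a fixed, compactly supported density $p$, the optimal variance is asymptotic to $(\int p^{1/3})^3/(6n^2)$ (Pagès & Wilbertz, 2018; see also Jourdain & Pagès, 2021). This limit is not uniform in depth. In our middle phase its normalized constant stays bounded while the number of levels diverges.

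**Random Energy Models** Sums of exponentially many terms pass from averaging to domination by their extremes (Derrida, 1981; Ben Arous et al., 2005). Bogachev (2006) treats norms of Weibull samples. Our two thresholds are the known ones at which this happens to the $\ell_2$ and $\ell_1$ norms. What we add is the number of quantization levels in each phase.

**Precision and Error Propagation** Soltanalian (2026) and Tarawneh (2026) relate bits to depth through errors that accumulate across layers. In our setting errors do not propagate, and depth enters only through the distribution of values.

## 3. Methodology

We first define the number of levels, then describe the priors, and finally state the main theorem.

### 3.1. Overview and Problem Formulation

Following Fu et al. (2020), we quantize magnitudes and keep signs. Let $\mu$ be a finite measure on $[0,M]$ and let $0=s_0<\dots<s_n=M$ be a grid. Its relative variance is

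$$R(\boldsymbol s;\mu)=\frac{\sum_{j=0}^{n-1}\int_{s_j}^{s_{j+1}}(x-s_j)(s_{j+1}-x)\,d\mu(x)}{\int x^2\,d\mu(x)}.\tag{1}$$

This plays the role of $Q^2$ in their convergence bound for SGD. Let $N_\varepsilon$ be the least $n$ for which some grid has $R\le\varepsilon$. A signed value then takes $\log_2(2N_\varepsilon+1)$ bits.

Given a positive random variable $X$ and a bucket size $D$, we consider two choices of $\mu$.

* **Prior version.** The measure $\mu$ is the law of $X$ restricted to $[0,M]$, where $\mathbb P(X>M)=1/D$. This is the normalized objective of Fu et al., with the range set to a typical bucket maximum. It involves only the marginal law.
* **Bucket version.** The measure $\mu$ counts $D$ independent copies of $X$, and $M$ is their maximum. The grid may depend on the whole sample.

We write $O_P$ and $o_P$ for bounds in probability as $L\to\infty$. In the prior version they are deterministic.

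### 3.2. Modeling of Distribution

Let $X_L>0$ be a family with finite moments of all positive orders, and put $T=\ln X_L$. For $p>0$ define

$$\Lambda_L(p)=\ln\mathbb E X_L^p,\qquad I_L(p)=p\Lambda_L'(p)-\Lambda_L(p).$$

Let $P_p$ be the law of $T$ reweighted by $e^{pT-\Lambda_L(p)}$. It has mean $t_p=\Lambda_L'(p)$ and variance $\sigma_p^2=\Lambda_L''(p)$. Let $\varphi$ be the standard normal density.

**Assumption 1.** *As $L\to\infty$, uniformly for $p$ in compact subsets of $(0,\infty)$:*

*(1) $\sigma_p^2\asymp L$ and $I_L(p)=O(L)$;*

*(2) under $P_p$, the variable $(T-t_p)/\sigma_p$ has a density $f_{L,p}$ that converges to $\varphi$ uniformly on $\mathbb R$.*

Two numbers summarize a bucket. The **spread** $\sigma=\sigma_2$ measures the range of log-magnitudes that carry the second moment. The **index** $\alpha$ is given by $I_L(\alpha)\approx\ln D$. Near the bucket maximum, the prior resembles a power law with tail exponent $\alpha$.

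### 3.3. Counting of Optimal Quantization Levels

For $\lambda>0$, let $h_\lambda(z)>0$ be the solution of

$$h\cosh h-\sinh h=\frac1{\lambda\varphi(z)}.\tag{2}$$

Define

$$\mathcal N(\lambda)=\int_{\mathbb R}\frac{dz}{h_\lambda(z)},\qquad \mathcal E(\lambda)=\int_{\mathbb R}\Big(\frac{\sinh h_\lambda(z)}{h_\lambda(z)}-1\Big)\varphi(z)\,dz,$$

and set $\nu(\varepsilon)=\mathcal N(\mathcal E^{-1}(\varepsilon))$. Appendix B shows that $\nu$ is well defined and continuous, with

$$\nu(\varepsilon)\sim\sqrt{\sqrt3\,\pi/\varepsilon}\quad(\varepsilon\to0),\qquad \nu(\varepsilon)\sim\pi\sqrt{2/\ln\varepsilon}\quad(\varepsilon\to\infty).\tag{3}$$

**Theorem 1.** *Let Assumption 1 hold. Fix $\alpha,\varepsilon>0$ and suppose $\ln D=I_L(\alpha)+o(\sqrt L)$. Then, in both the prior and the bucket version,*

$$N_\varepsilon=\begin{cases}(\nu(\varepsilon)+o_P(1))\,\sigma,&\alpha>2,\\[2pt] (\tfrac12\nu(\varepsilon)+o_P(1))\,\sigma,&\alpha=2,\\[2pt] \ln L\,/\ln\frac1{\alpha-1}+O_P(1),&1<\alpha<2,\\[2pt] \log^*L+O_P(1),&\alpha=1,\\[2pt] O_P(1),&\alpha<1.\end{cases}$$

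**Remark 1.** The grids are explicit. For $\alpha>2$, the logarithms of the points are spaced $h_\lambda(z)$ apart near $t_2+\sigma z$. For $1<\alpha<2$, the points approach zero doubly exponentially, roughly as $M\exp(-(\alpha-1)^{-j})$.

**Remark 2.** For $1\le\alpha<2$, the target $\varepsilon$ affects only the bounded term. A diverging number of levels is needed even for a very large fixed variance, and boundedly many more make the variance small. Almost all these levels serve values that carry a vanishing share of the second moment. They are the price of unbiasedness: rounding to the nearest point needs only $O_P(1)$ levels whenever $\alpha<2$.

## 4. Analysis

We now identify priors and networks to which Theorem 1 applies, and then return to the relation between bits and depth.

### 4.1. Rationality of the Model

Consider a bias-free MLP of width $C$ with

$$\boldsymbol u_l=\boldsymbol W_l\boldsymbol v_{l-1},\qquad \boldsymbol v_l=(\boldsymbol u_l)_+,\qquad F=\boldsymbol w^T\boldsymbol v_L.$$

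The input $\boldsymbol v_0$ is a fixed unit vector and all weights are independent $\mathcal N(0,2/C)$.

**Theorem 2.** *Assumption 1 holds for the following families.*

*(1) Weibull laws of shape $2/L$. Here $\sigma^2\sim L/4$ and $I_L(p)=pL/2+O(\ln L)$.*

*(2) Log-normal laws with $\operatorname{Var}\ln X_L=L$. Here $\sigma^2=L$ and $I_L(p)=p^2L/2$.*

*(3) For fixed $C$, the magnitude of an entry of $\boldsymbol v_L$, or of $\partial F/\partial\boldsymbol W_l$ with $2\le l\le L$, conditioned on being nonzero.*

*The assumption is also preserved under multiplication by an independent positive factor whose law is fixed and has all positive moments.*

For Weibull priors, $\alpha=k\ln D=2/\beta$, and Table 1 follows.

Part (3) needs no gradient independence assumption. It concerns marginal laws, so it applies to the prior version, in which the grid is fixed before the weights are drawn.

The bucket version needs more care. Given the previous layer, the pre-activations of one example are Gaussian, so their heavy tail is a common factor that bucket scaling removes. Dropout, however, gives each example its own factor.

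**Theorem 3.** *Apply dropout with keep probability $\kappa\in(0,1)$ after each ReLU, independently for each of $D$ unit-norm inputs. Take as the bucket the $D$ values of one coordinate of $\boldsymbol u_{L+1}$. There are $s>0$ and $r_*\in(0,1)$, depending only on $\kappa$, such that as $C\to\infty$ with $L/C\to\tau>0$, the direction of the bucket converges in law to that of*

$$\Big(e^{s\sqrt\tau\,G_b}\big(\sqrt{r_*}\,Z_0+\sqrt{1-r_*}\,Z_b\big)\Big)_{b=1}^D,$$

*where all $G_b,Z_b$ are independent standard normal variables.*

*If afterwards $\tau\to\infty$, with $\sigma=s\sqrt\tau$ and $\ln D=\alpha^2\sigma^2/2+o(\sigma)$, then the magnitudes in this bucket obey Theorem 1 with $L$ replaced by $\tau$.*

### 4.2. Understanding Bits against Depth

A linear bit cost does occur for uniform grids. Let $N_\varepsilon^{\rm unif}$ be defined like $N_\varepsilon$, with the restriction $s_j=jM/n$.

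**Theorem 4.** *Assume the setting of Theorem 1. If $\alpha>1$, there are $c,K>0$ such that $e^{cL}\le N_\varepsilon^{\rm unif}\le e^{KL}$ with probability tending to one. If $\alpha<1$, then $N_\varepsilon^{\rm unif}=O_P(1)$.*

For optimal grids and Weibull buckets, we can bound the cost at every depth.

**Theorem 5.** *For all $\varepsilon,\delta>0$ there is $K$ such that, for every $D\ge3$ and $L\ge2$, a bucket of $D$ independent Weibull values of shape $2/L$ satisfies*

$$\mathbb P\Big(N_\varepsilon\le K\big(\sqrt{\min(L,\ln D)}+\ln\ln D\big)\Big)\ge1-\delta.$$

**Remark 3.** For Weibull buckets, Theorems 1, 4 and 5 give two findings.

(1) The worst cost over all depths is $\frac12\log_2\ln D+O(1)$ bits. It is attained at $L=\ln D$, and any fixed larger multiple of $\ln D$ is asymptotically cheaper.

(2) For fixed $\beta<2$, optimizing the grid saves $\Theta(L)$ bits over uniform quantization. For $\beta>2$, the saving is bounded.

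For orientation, TINYSCRIPT's default $D=4096$ places the thresholds at $k\approx0.24$ and $k\approx0.12$. Both lie within the range $[0.1,1]$ of its lookup table. Our asymptotics do not say how pronounced the transitions are at this size.

## 5. Conclusion and Possible Future Works

Under the Weibull model with $L$ proportional to $\ln D$, optimal unbiased quantization costs $\frac12\log_2L+O(1)$ bits until the depth reaches $\ln D$. The cost then falls in two steps to a constant.

Three questions remain. First, the transitions should be measured on trained networks, since this work contains no experiments. Second, Theorem 3 takes the width to infinity first, and a finite-width version is open. Third, batch normalization may produce per-example scales in the backward pass, as dropout does in the forward pass.

## Appendix

### A. Preliminaries

Constants $c,K>0$ do not depend on $L$ and may change between uses. Except in Appendix H, $L$ is large.

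We use the coordinate $t=\ln x$ and regard $\mu$ as a measure in $t$. In the prior version we multiply $\mu$ by $D$, which does not change (1). Let $\bar\mu$ be $D$ times the law of $T$, and let $\rho$ be its density.

We call the numerator of (1) the *cost* and the denominator $\mu(e^{2t})$ the *energy*. Adding a point never raises the cost. Neither does lowering points above $M$ to $M$, so we may use grids that overshoot $M$.

On a cell $[a,b]$ of width $h$ in the $t$-coordinate, the variance at $x=e^t$ is $e^{2t}r_{a,b}(t)$, where

$$r_{a,b}(t)=(1-e^{a-t})(e^{b-t}-1)\le e^h-1,\qquad \int_a^b r_{a,b}\,dt=\sinh h-h.\tag{4}$$

For a given grid, $r$ denotes the function equal to $r_{a,b}$ on each cell.

Since $I_L$ is a relative entropy, it is nonnegative. Also $I_L'(p)=p\sigma_p^2\asymp L$, so $\ln D\asymp L$.

Rescaling $X_L$ changes neither $N_\varepsilon$, nor $I_L$, nor Assumption 1. We rescale so that

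$$De^{\Lambda_L(\alpha)}=\sqrt{2\pi}\,\sigma_\alpha.$$

Then $\alpha t_\alpha=I_L(\alpha)-\ln D+O(\ln L)=o(\sqrt L)$.

**Lemma 1.** *The following hold in both versions.*

*(a) $\rho(t)\le2e^{-\alpha t}$ for all $t$, and $\rho(t)\to e^{-\alpha t}$ locally uniformly.*

*(b) $\rho(t)\ge c\,e^{-\alpha t-Kt^2/L}$ for $|t|\le cL$.*

*(c) $\ln M$ and $1/\mu(e^{2t})$ are $O_P(1)$. For $p>\alpha$, so is $\mu(e^{pt})$.*

*(d) For fixed $p,B>0$, we have $P_p(|T-t_p|\ge y)\le2e^{-cy^2/L}$ for $0\le y\le BL$.*

*(e) For $f\ge0$, we have $\mathbb E\mu(f)\le\bar\mu(f)$. If $f$ vanishes on $(-b,\infty)$ for a large enough constant $b$, then equality holds and $\operatorname{Var}\mu(f)\le\bar\mu(f^2)$.*

*Proof.* For every $p$,

$$\rho(t)=De^{\Lambda_L(p)-pt}\sigma_p^{-1}f_{L,p}\big((t-t_p)/\sigma_p\big).$$

Taking $p=\alpha$ gives (a).

For $|t|\le cL$, choose $p\in[\alpha/2,2\alpha]$ with $t_p=t$. The same formula gives

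$$\rho(t)\ge c\exp\Big(-\alpha t-\big[\Lambda_L(\alpha)-\Lambda_L(p)-(\alpha-p)t_p\big]\Big).$$

By Taylor's theorem, the bracket is $O(L(\alpha-p)^2)=O((t-t_\alpha)^2/L)$. This proves (b).

By (a), $D\,\mathbb P(T>t)\to e^{-\alpha t}/\alpha$. Hence $\ln M$ converges in the prior version and has a Gumbel limit in the bucket version. The energy is bounded below by (a) in the first case and by $M^2$ in the second. For $p>\alpha$ and fixed $b$, (a) also bounds $\bar\mu(e^{pt}1_{t\le b})$. Markov's inequality and tightness of $\ln M$ complete (c).

For $|\eta|\le p/2$ we have $\ln\mathbb E_p e^{\eta(T-t_p)}\le KL\eta^2$. Chernoff's bound with $\eta=\pm cy/L$ gives (d).

Part (e) follows from independence in the bucket version and from boundedness of $\ln M$ in the prior version. ∎

The next lemma covers Gaussian tails with few cells.

**Lemma 2.** *Let $P$ be a probability measure, let $\mathcal I\ni m$ be an interval of length $Y\ge2$, and let $w\ge1$. Suppose that*

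$$P(t\in\mathcal I:|t-m|\ge y)\le2e^{-y^2/w^2}\quad\text{for all }y\ge0.$$

*For $A\ge1$, the set $\{t\in\mathcal I:|t-m|\ge Aw\}$ can be cut into $O(w/A+\ln Y)$ cells over which $\int r\,dP\le4e^{-A^2/2}$.*

*Proof.* Cut the shell $2^jAw\le|t-m|\le2^{j+1}Aw$ into cells of width at most $4^jA^2/2$. This takes at most $4w/(2^jA)+2$ cells. By (4), the shell contributes at most $2e^{-4^jA^2/2}$. Sum over the $O(\ln Y)$ shells that meet $\mathcal I$. ∎

### B. The Function $\nu$

Put $H(h)=h\cosh h-\sinh h$. Its power series shows that $H(h)/h^3$ increases from $1/3$ and that $H(h)\ge2(\sinh h-h)$.

Equation (2) gives $h_\lambda(z)\sim z^2/2$ as $|z|\to\infty$, so $\mathcal N$ is finite. With $h=h_\lambda(z)$, the integrand of $\lambda\mathcal E(\lambda)$ is

$$\frac{\sinh h-h}{hH(h)}\le\frac1{2h}.\tag{5}$$

Thus $\mathcal E$ is finite too.

As $\lambda$ increases, $h_\lambda(z)$ decreases from $\infty$ to $0$. By monotone and dominated convergence, both integrals are continuous and $\mathcal E$ decreases strictly from $\infty$ to $0$. Hence $\nu$ is well defined and continuous.

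As $\lambda\to\infty$, the function $\lambda^{-1/3}/h_\lambda$ decreases to $(\varphi/3)^{1/3}$, and the two sides of (5) become equivalent. With $S=\int\varphi^{1/3}$, dominated convergence gives $\mathcal N\sim(\lambda/3)^{1/3}S$ and $\lambda\mathcal E\sim\mathcal N/2$. Therefore $\mathcal E\mathcal N^2\to S^3/6=\sqrt3\,\pi$.

As $\lambda\to0$, put $b=\ln(1/\lambda)$. Then $h_\lambda(z)\sim b+z^2/2$ uniformly in $z$. So $\mathcal N\sim\pi\sqrt{2/b}$ and $\lambda\mathcal E\sim\int h_\lambda^{-2}\asymp b^{-3/2}$, which gives $\ln\mathcal E\sim b$. This proves (3).

Finally, define the continuous increasing function

$$g(w)=\min_{h>0}\frac{1+w(\sinh h-h)}h,\qquad w>0.$$

The minimizer satisfies $wH(h)=1$. Consequently,

$$\int_{\mathbb R}g(\lambda\varphi(z))\,dz=\mathcal N(\lambda)+\lambda\mathcal E(\lambda).\tag{6}$$

### C. Proof of Theorem 1 for $\alpha\ge2$

Write $z=(t-t_2)/\sigma$ and $\pi(dt)=e^{2t}\mu(dt)/\bar\mu(e^{2t})$, so that $\mathbb E\pi\le P_2$. Fix a large $A$.

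* If $\alpha>2$, then $t_2\le-cL$. Let the *core* be $|z|\le A$, and put $\omega=1$.
* If $\alpha=2$, then $t_2=o(\sigma)$. Let the core be $-A\le z\le-1/A$, and put $\omega=1/2$. By Lemma 1(c), with probability tending to one there is no mass above $z=1/A$.

In both cases the upper end of the core tends to $-\infty$ in the $t$-coordinate. On the core,

$$\frac{e^{2t}}{\bar\mu(e^{2t})}=e^{I_L(2)-\ln D+2\sigma z}\le e^{-c\sqrt L}.$$

For bounded $f\ge0$ supported there, Lemma 1(e) therefore gives

$$\mathbb E\pi(f)=P_2(f),\qquad\operatorname{Var}\pi(f)\le e^{-c\sqrt L}\|f\|_\infty^2.\tag{7}$$

The sets $|z|\ge A$ and $|z|\le1/A$ have $P_2$-mass $O(1/A)$. Applying (7) on the core and Markov's inequality on these sets, then letting $A\to\infty$, shows that $\pi(\mathbb R)\to\omega$ in probability.

**Upper bound.** Choose $\lambda$ with $\mathcal E(\lambda)<\varepsilon$. Cut the core into cells over which $\int dt/h_\lambda(z)=1$, with one shorter cell if necessary. There are at most $\omega\sigma\mathcal N(\lambda)+1$ of them.

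Each full cell has width $h_\lambda(z)+o(1)$, uniformly. By (4), Assumption 1 and (7),

$$\int_{\rm core}r\,d\pi\ \longrightarrow\ \int_{\rm core}\Big(\frac{\sinh h_\lambda}{h_\lambda}-1\Big)\varphi\,dz\le\omega\mathcal E(\lambda)$$

in probability.

Choose $B$ so that $[t_2-BL,t_2+BL]$ contains $[-\ln D,\ln D]$. By Lemmas 1(d) and 2, its part with $|z|\ge A$ takes $O(\sigma/A+\ln L)$ cells. These contribute at most $4e^{-cA^2}$ to $\mathbb E\int r\,d\pi$, with $c$ independent of $A$.

If $\alpha=2$, cover $|z|\le1/A$ by cells of width at most one and end the grid there. This takes $O(\sigma/A)$ cells and contributes $O(1/A)$ in expectation.

The lowest positive grid point is at most $1/D$, so the interval starting at zero costs at most $1/D$. This is negligible by Lemma 1(c).

Apply Markov's inequality outside the core. Let $L\to\infty$, then $A\to\infty$, then $\mathcal E(\lambda)\uparrow\varepsilon$. This yields $N_\varepsilon\le(\omega\nu(\varepsilon)+o_P(1))\sigma$.

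**Lower bound.** Choose $\lambda$ with $\mathcal E(\lambda)=\varepsilon$, and fix an integer $J$ and $\delta\in(0,1)$. Split the core into $J$ equal blocks $B_i$, and let $\varphi_i$ be the minimum of $\varphi(z)$ on $B_i$. Split each block into windows of length between $\delta/2$ and $\delta$.

There are $O(\sqrt L)$ windows. By (7) and Chebyshev's inequality, with probability tending to one,

$$\pi(W)\ge(1-\delta)\varphi_i|W|/\sigma\quad\text{for every window }W\subset B_i,$$

and $\pi(\mathbb R)\le\omega+\delta$. This event does not refer to any grid.

On this event, take any grid with $n$ intervals and $R\le\varepsilon$. Insert the block endpoints. The core now contains at most $n+J$ cells.

Consider a cell $[a,b]\subset B_i$ of width $h>2\delta$. If $t\in[a+\delta,b-\delta]$ and $|t'-t|\le\delta$, comparing the two factors in (4) gives $r_{a,b}(t')\ge r_{a+\delta,b-\delta}(t)$. Summing over windows,

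$$\int_a^b r\,d\pi\ge\frac{(1-\delta)\varphi_i}{\sigma}\big(\sinh(h-2\delta)-(h-2\delta)\big).$$

By the definition of $g$,

$$1+\frac{\lambda\sigma}{1-\delta}\int_a^b r\,d\pi\ge(h-2\delta)\,g(\lambda\varphi_i).$$

This also holds when $h\le2\delta$. Summing over cells gives

$$(n+J)(1+2\delta g(\lambda))+\frac{\lambda\sigma\varepsilon(\omega+\delta)}{1-\delta}\ge\sum_i|B_i|\,g(\lambda\varphi_i).$$

Divide by $\sigma$. Let $L\to\infty$, then $\delta\to0$, $J\to\infty$ and $A\to\infty$. By (6) and symmetry, the right side tends to $\omega(\nu(\varepsilon)+\lambda\varepsilon)$. Hence $N_\varepsilon\ge(\omega\nu(\varepsilon)-o_P(1))\sigma$. ∎

### D. Proof of Theorem 1 for $\alpha<2$

A uniform grid with $n$ intervals costs at most $(M/n)\mu(e^t)$. For $\alpha<1$, Lemma 1(c) thus gives $N_\varepsilon\le N_\varepsilon^{\rm unif}=O_P(1)$.

Now let $1\le\alpha<2$, and fix $\delta>0$. When $\alpha>1$, put $\gamma=1/(\alpha-1)>1$.

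**Upper bound.** Choose $b$ so that, with probability at least $1-\delta$, we have $M\le e^b$ and the energy is at least $e^{-b}$. By Markov's inequality, it suffices to find a deterministic grid on $[0,e^b]$ whose $\bar\mu$-cost is at most $\delta\varepsilon e^{-b}$.

We use points $e^{-y_j}$ for $j\ge j_0$, stopping once $y_j\ge\ln D$. The interval starting at zero costs at most $1/D$. By Lemma 1(a), the interval $[e^{-y_{j+1}},e^{-y_j}]$ costs at most

$$2e^{-y_j}\int_{y_j}^{y_{j+1}}e^{(\alpha-1)y}\,dy.\tag{8}$$

For $\alpha>1$, take $y_j=\gamma^j+j$. Then (8) is at most $2\gamma e^{-j+(j+1)/\gamma}$. The number of points is at most $\log_\gamma L+O(1)$.

For $\alpha=1$, take $y_1=6$ and $y_{j+1}=e^{y_j/2}$. Then (8) is at most $2e^{-y_j/2}$. Since $y_{j+1}/4\ge e^{y_j/4}$, the number of points is at most $\log^*L+O(1)$.

In either case the costs are summable, and a large constant $j_0$ makes their sum as small as required. The remaining range $[e^{-y_{j_0}},e^b]$ has bounded $\bar\mu$-mass, so boundedly many equally spaced points handle it.

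**Lower bound.** Put $Y=c_0L$ if $\alpha>1$, with $c_0$ small, and $Y=\sqrt L$ if $\alpha=1$. For integers $0\le y\le Y$, Lemma 1(b) gives

$$\bar\mu([-y-1,-y])\ge w_y:=c\,e^{\alpha y-Ky^2/L}\ge c\,e^{y/2}.$$

The series $\sum1/w_y$ has uniformly small tails. Use Lemma 1(c,e) and Chebyshev's inequality to choose a constant $b$ such that, with probability at least $1-\delta$:

* $\mu([-y-1,-y])\ge w_y/2$ for all integers $y\in[b,Y]$;
* $M\ge e^{-b}$, and the energy is at most $b$.

On this event, take any grid with $R\le\varepsilon$. Write its positive points as $e^{-y_1}>\dots>e^{-y_n}$ and put $y_{n+1}=\infty$. Let $z_j$ be $y_j$ clipped to $[b,Y]$, so that $z_1=b$ and $z_{n+1}=Y$.

Suppose $y$ is an integer with $[y,y+1]\subset[z_j+1,z_{j+1}-1]$. Every $x$ with $-\ln x\in[y,y+1]$ then has variance at least $xe^{-z_j}/4$. This window therefore costs at least

$$c\exp\big((\alpha-1)y-Ky^2/L-z_j\big),\tag{9}$$

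while the total cost is at most $\varepsilon b$.

*Case $\alpha>1$.* Put $\Phi(z)=z/\gamma-Kz^2/L$. Choose $c_0$ with $\gamma Kc_0\le1/2$, so that $0\le\Phi'\le1/\gamma$ on $[0,Y]$.

If $z_{j+1}\ge z_j+4$, apply (9) with $y=\lfloor z_{j+1}\rfloor-2$. This gives

$$z_j\ge\Phi(z_{j+1})-K'.$$

With $K'\ge4$, the inequality also holds for smaller gaps. Iterating backward,

$$b=z_1\ge\Phi^{\circ n}(Y)-\frac{K'}{1-1/\gamma}.$$

Since $\Phi^{\circ j}(Y)\le Y\gamma^{-j}$, we have

$$\Phi^{\circ n}(Y)\ge Y\gamma^{-n}\prod_{j\ge0}\big(1-\tfrac12\gamma^{-j}\big)\ge cL\gamma^{-n}.$$

Hence $n\ge\log_\gamma L-O(1)$.

*Case $\alpha=1$.* At least $z_{j+1}-z_j-4$ windows qualify for (9), and each costs at least $ce^{-z_j}$. Thus $z_{j+1}\le K'e^{z_j}$. For a large constant $a$, this implies $z_{j+1}+a\le e^{z_j+a}$. Hence $n\ge\log^*\sqrt L-O(1)=\log^*L-O(1)$. ∎

For Remark 2, note that nearest-point rounding with step $\Delta$ has squared error at most $\min(x^2,\Delta^2)$. By Lemma 1(a), its expected total error is $O(\Delta^{2-\alpha})$ when $\alpha<2$. Lemma 1(c) then gives the claim.

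### E. Proof of Theorem 2

A fixed independent factor adds a fixed smooth function to $\Lambda_L$. Under $P_p$, it adds to $T$ an independent variable of bounded variance. Since $\sigma_p\to\infty$ and $\varphi$ is uniformly continuous, Assumption 1 is preserved.

For (1), write $X_L=U^{L/2}$ with $U$ standard exponential. Then $\Lambda_L(p)=\ln\Gamma(1+pL/2)$. The Stirling expansions give $\sigma_p^2\sim L/(2p)$ and $I_L(p)=pL/2+O(\ln L)$. After reweighting, $U$ has a gamma law of shape $1+pL/2$. The standardized density of $\ln U$ converges to $\varphi$ locally uniformly by Stirling's formula, and uniformly because it is unimodal.

Part (2) is immediate, since $P_p$ is Gaussian with variance $L$.

For (3), we use the sign symmetry behind the reduction of Hanin & Nica (2020). Fix a pattern of gates with no empty layer, and consider the linear network with these gates. For diagonal sign matrices $E_l$, with $E_0=I$, replace $\boldsymbol W_l$ by $E_l\boldsymbol W_lE_{l-1}$ and $\boldsymbol w$ by $E_L\boldsymbol w$.

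This preserves the law of the weights and the magnitudes of all activations and gradient entries. It multiplies $\boldsymbol u_l$ by $E_l$. Almost surely, exactly one of the $2^{CL}$ sign choices makes the ReLU network realize the fixed pattern. Patterns with an empty layer give zero for the quantities in (3). We may therefore compute their laws using independent fair gates.

By rotation invariance, applied forward and backward, either quantity conditioned on being nonzero is a constant times

$$|Z|\,Y_1\cdots Y_{L-1}\qquad\text{or}\qquad|ZZ'|\,Y_1\cdots Y_{L-2}.$$

All factors are independent, and $Z,Z'$ are standard normal. Each $Y_i$ is distributed as $\|\boldsymbol g_+\|$ given $\boldsymbol g_+\ne0$, for a standard Gaussian $\boldsymbol g\in\mathbb R^C$.

Part (1) of Assumption 1 is immediate for the product of the $Y_i$. The law of $Y_i$ is a finite mixture of chi laws. Hence the reweighted, standardized $\ln Y_i$ has bounded density and bounded third absolute moment, locally uniformly in $p$.

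For i.i.d. variables of mean zero and variance one, the density of the normalized sum converges uniformly to $\varphi$, at a rate depending only on these two bounds (Bobkov & Götze, 2024). This gives part (2). The Gaussian factors are covered by the first paragraph. ∎

### F. Proof of Theorem 3

A constant rescaling of each layer does not affect directions, so we multiply retained activations by $\kappa^{-1/2}$. Let $r_l^{ab}$ be the cosine between the activations of examples $a$ and $b$.

Given the previous layers, the quantity

$$\frac{\langle\boldsymbol v_l^a,\boldsymbol v_l^b\rangle}{\|\boldsymbol v_{l-1}^a\|\,\|\boldsymbol v_{l-1}^b\|}$$

is an average of $C$ independent copies of $\frac2\kappa\xi^a\xi^bg_+^ag_+^b$. The $\xi$'s are dropout indicators, and the $g$'s are standard Gaussians with correlation $r_{l-1}^{ab}$.

Its mean is $1$ for $a=b$. Otherwise it is $\kappa\mathcal K(r_{l-1}^{ab})$, where $\mathcal K(r)=2\mathbb E g_+g'_+$ at correlation $r$. Since $\mathcal K'(r)=2\mathbb P(g>0,g'>0)\in[0,1]$, the map $\kappa\mathcal K$ is a contraction. Its fixed point $r_*$ lies in $(0,1)$, because $\mathcal K(0)=1/\pi$ and $\mathcal K(1)=1$. This decorrelation by dropout is familiar from Schoenholz et al. (2017).

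By Bernstein's inequality and a union bound, with probability tending to one all these averages are within $C^{-2/5}$ of their means. On this event no activation vector vanishes, and

$$|r_l^{ab}-r_*|\le2\kappa^l+O(C^{-2/5})\qquad(a\ne b).$$

Write $1+\Delta_l^b=\|\boldsymbol v_l^b\|^2/\|\boldsymbol v_{l-1}^b\|^2$, setting all increments to zero after any vector vanishes. Then

$$\ln\|\boldsymbol v_L^b\|^2=\sum_l\Delta_l^b-\frac12\sum_l(\Delta_l^b)^2+o_P(1).$$

The $\Delta_l^b$ are martingale differences with fourth moments $O(C^{-2})$. Their summed conditional covariances converge to $\tau(6/\kappa-1)$ on the diagonal. Off the diagonal the limit is $\tau(4\mathbb E g_+^2g_+'^2-1)$, evaluated at correlation $r_*$.

The sum of squares converges to the same constant for every $b$. By the martingale central limit theorem, the differences of the $\ln\|\boldsymbol v_L^b\|$ converge jointly to those of $s\sqrt\tau\,G_b$, where

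$$s^2=\frac3{2\kappa}-\mathbb E g_+^2g_+'^2\ge\frac32\Big(\frac1\kappa-1\Big)>0.$$

Given the first $L$ layers, the normalized pre-activations of the next unit are Gaussian with correlations tending to $r_*$. This proves the first claim.

Given $Z_0$, the limiting entries are independent and identically distributed. Their magnitudes are log-normal times a fixed factor, so Theorems 1 and 2 apply, with $I(\alpha)=\alpha^2\sigma^2/2+O(1)$. Dominated convergence removes the conditioning.

For fixed $n$ and $D$, the least relative variance is a continuous function of the direction of the bucket. Indeed, after scaling to $M=1$ and allowing repeated points, it is the minimum of a jointly continuous function over a compact set. The portmanteau theorem, applied at $\varepsilon$ and at $\varepsilon'<\varepsilon$, together with continuity of $\nu$, transfers the conclusions to the iterated limit. ∎

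### G. Proof of Theorem 4

The case $\alpha<1$ was proved in Appendix D. In general, a uniform grid costs at most $D(M/n)^2/4$. By Lemma 1(c), $n=D=e^{O(L)}$ suffices with probability tending to one.

Let $\alpha>1$, so that $t_1\le-cL$, and put $S=\bar\mu(e^t)$. The variable $\mu(e^t1_{t\le t_1})/S$ has mean tending to $1/2$. Its variance is at most

$$e^{t_1}/S=e^{I_L(1)}/D\to0.$$

It therefore exceeds $1/3$ with probability tending to one. Also,

$$\mu(e^{2t})\le e^{t_1/2}\mu(e^t)+M\mu(e^t1_{t>t_1/2}).$$

By Lemma 1(c,d) and Markov's inequality, the energy is at most $e^{-cL}S$ with probability tending to one.

Let $\Delta=M/n$ be the step of a uniform grid with $R\le\varepsilon$. If $\Delta\ge2e^{t_1}$, the values below $e^{t_1}$ alone cost at least $\Delta S/6$. Hence

$$\Delta\le\max(2e^{t_1},\,6\varepsilon e^{-cL}).$$

Since $\ln M=O_P(1)$, the lower bound follows. ∎

### H. Proof of Theorem 5

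Write $x_i=U_i^{L/2}$ with independent standard exponentials $U_i$. Since $N_\varepsilon\le D$, we may assume that $D$ is large. All constants below are uniform in $L$ and $D$.

**Case $L\ge3\ln D$.** A uniform grid has $R\le\|\boldsymbol x\|_1/(n\|\boldsymbol x\|_\infty)$. The ratio

$$\frac{\|\boldsymbol x\|_1}{\|\boldsymbol x\|_\infty}=\sum_i(U_i/U_{\max})^{L/2}$$

decreases with $L$. At $L=3\ln D$ we have $\alpha=2/3$, so it is bounded in probability by Lemma 1(c).

**Case $2\le L\le3\ln D$.** Choose $a$ so that $|U_{\max}-\ln D|\le a$ with probability at least $1-\delta/3$. Put

$$\bar u=\ln D+a,\qquad\mathcal M=D\int_0^{\bar u}u^Le^{-u}\,du.$$

We first bound the energy from below. The sum $\sum U_i^L1_{U_i\le\bar u}$ has mean $\mathcal M$ and variance at most $\bar u^L\mathcal M$. If $\mathcal M\ge12\bar u^L/\delta$, it exceeds $\mathcal M/2$ with probability at least $1-\delta/3$. Otherwise, on the event above,

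$$U_{\max}^L\ge(\ln D-a)^L\ge e^{-7a}\bar u^L\ge c\mathcal M.$$

Thus, with probability at least $1-2\delta/3$, all $U_i\le\bar u$ and the energy is at least $c\mathcal M$.

By Markov's inequality, it now suffices to build a deterministic grid on $[0,\bar u^{L/2}]$ with expected cost at most $\eta\mathcal M$, where $\eta=c\varepsilon\delta/3$.

Let $P$ be the law of $t=\frac L2\ln u$ when $u$ has density proportional to $u^Le^{-u}$ on $[0,\bar u]$. Its density is $e^{-\phi}$, with $\phi$ convex and $\phi''=4u/L^2$ on the support. Its mode $m$ corresponds to $u_0=\min(L+1,\bar u)\ge L/3$.

Integration over $[u_0/2,u_0]$ gives $\mathcal M\ge De^{2m-3L}$. The interval $[0,e^{m-BL}]$ costs at most $De^{2m-2BL}$, which is at most $\eta\mathcal M/3$ for a large constant $B$.

The remaining range $\mathcal I=[m-BL,\frac L2\ln\bar u]$ has length $O(\ln D)$, and $\phi''\ge c/L$ on it. For $m\pm y\in\mathcal I$ and $y,w\ge0$, convexity gives

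$$\phi(m\pm(y+w))\ge\phi(m\pm w)+\phi(m\pm y)-\phi(m)\ge\phi(m\pm w)+cy^2/L.$$

Integrating over $w$ verifies the hypothesis of Lemma 2 with scale $K\sqrt L$.

Choose $A$ large enough that the tails contribute at most $\eta/3$ to $\int r\,dP$. Cut the central part, of length $O(\sqrt L)$, into cells of width at most $\ln(1+\eta/3)$. By (4), it also contributes at most $\eta/3$.

The resulting grid has $O(\sqrt L+\ln\ln D)$ intervals and expected cost at most $\eta\mathcal M$. ∎
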